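# Break-even observations under right censoring: sharp conditions for two-armed beta-Stacy and neutral to the right bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peluso, Mira and Muliere (2017) gave sufficient conditions for break-even observations to exist in the two-armed beta-Stacy bandit, and conjectured an extension to neutral to the right priors. We find a necessary and sufficient condition for every independent censoring law and every finite or infinite horizon, against an arbitrary second arm. It contains a censoring term without which even a Dirichlet bandit can have no break-even point. We also find the exact tail condition for the break-even points to be finite. We then settle the conjectured extension. For discrete priors it holds precisely under an explicit family of moment inequalities. For continuous priors, break-even points at all horizons force the prior to be beta-Stacy. Finally, the Gittins index of every neutral to the right arm is nondecreasing in a censored response, with no constraint on the parameters.

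**MSC subject classifications:** Primary 62C10; secondary 62L05, 62N01.

## 1. Introduction

### 1.1. Problem description

Patients arrive one at a time, and each receives one of two treatments (arms). The survival time is then either recorded or right-censored. The aim is to maximize the expected discounted sum of the survival times.

Optimal strategies can rarely be computed, so one asks about their shape. The simplest shape is a threshold: keep the current arm if its last response exceeds a *break-even point*, and change arms otherwise. We determine which priors and censoring mechanisms produce it.

### 1.2. Related literature

Stay-with-a-winner rules for Bernoulli arms go back to Bradt, Johnson and Karlin (1956) and Berry (1972). Break-even observations for Dirichlet priors were obtained by Clayton and Berry (1985) with one unknown arm and by Chattopadhyay (1994) with two. Yu (2011a) proves further monotonicity properties of Dirichlet bandits, and Yu (2011b) treats exponential families. In these papers all responses are exact. Lehrer and Li (2026) study cutoff rules under censoring in the different problem of search with recall.

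The closest work is Peluso, Mira and Muliere (2017), cited below as PMM. They use the beta-Stacy prior $BS(\alpha,\beta)$ of Walker and Muliere (1997) and allow censored responses. Their Theorems 4.5, 4.6, 5.6 and 5.7 assert that break-even points exist under the constraint
$$\beta(j)\le \alpha\{j+1\}+\beta(j+1), \tag{1}$$
or a continuous counterpart, together with a tail condition. They state that the same holds at later stages, and in their Section 2.2 they conjecture an extension to neutral to the right (NTR) priors. They do not specify a law for the censoring of future responses.

Two facts from survival analysis are related to our negative results. Oakes (1993) noted that the Kaplan–Meier estimator is not monotone in the data. Dempsey and McCullagh (2014) singled out a beta-type process among homogeneous survival processes by the continuity of its predictions at tied observations.

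### 1.3. Our contribution

Let $G$ be the censoring law and $n$ the horizon.

1. A beta-Stacy arm has break-even points at all stages, against every second arm and for every monotone payoff, **if and only if**
$$\beta(x)+(n-2)\,\mathbb 1\{G[x,x')>0\}\le\alpha(x,x']+\beta(x')$$
for all observable $x<x'$ outside a null set (Theorem 4.3). This covers discrete, continuous and mixed priors.

2. When the payoff is the survival time itself, we weaken the tail condition of PMM to one that is necessary and sufficient for finite break-even points. Under it, the inequality above is necessary for this single payoff, up to one unit of horizon (Theorem 4.4).

3. We give necessary and sufficient conditions for discrete and for continuous NTR priors (Theorems 5.1 and 5.2). Many discrete priors outside the beta-Stacy family qualify. No continuous one qualifies at all horizons.

4. For every NTR prior and censoring law, a break-even point for *censored* responses exists under geometric discounting with any number of arms, and under regular discounting against a known arm (Corollary 5.6).

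If future responses are never censored, our inequality reduces to (1) in the discrete case, and we recover the conclusions of PMM. Otherwise the additional term is needed. Section 6.1 gives a Dirichlet bandit that satisfies their hypotheses and has no break-even point.

### 1.4. Outline of the paper

Section 2 recalls NTR priors. Section 3 reduces the bandit problem to the monotonicity of one explicit function. Sections 4 and 5 treat beta-Stacy and general NTR arms. Section 6 contains examples, and Section 7 concludes.

## 2. Preliminaries on neutral to the right processes

### 2.1. Definitions

Let $F$ be a random distribution on $(0,\infty)$ whose survival function $S=1-F$ is almost surely positive everywhere. It is NTR if the cumulative hazard $\Lambda(dt)=F(dt)/S(t-)$ has independent increments (Doksum 1974; Hjort 1990). Put $F_0=\mathbb EF$ and $S_0=1-F_0$. Then $H=\mathbb E\Lambda$ is the hazard measure of $F_0$. A subscript $c$ denotes the atomless part of a deterministic measure.

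At an atom $t$ of $F_0$, the process has a fixed jump $V_t=\Lambda\{t\}\in[0,1)$. The rest of $\Lambda$ consists of a deterministic part $\Lambda^0$ and of Poisson jumps with intensity $L(dt,dv)$. Define probability measures $\kappa_t$ on $[0,1)$ by
$$\Lambda^0(dt)\delta_0(dv)+vL(dt,dv)=H_c(dt)\,\kappa_t(dv). \tag{2}$$

Let $\beta$ be a positive measurable function and $\alpha(dt)=\beta(t)F_0(dt)/S_0(t)$. The prior is $BS(\alpha,\beta)$ if
$$V_t\sim \mathrm{Beta}(\alpha\{t\},\beta(t)),\qquad \kappa_t=\mathrm{Beta}(1,\beta(t)).$$
We also allow $\beta(t)=\infty$, meaning that the hazard at $t$ is known: $V_t$ is constant, or $\kappa_t=\delta_0$. The function $\beta/S_0$ is the *precision*. It is constant for a Dirichlet process.

### 2.2. Posterior properties

Write $x$ for the exact observation $X=x$, and $x^+$ for the censored observation $X>x$. A missing response is $0^+$. A history $h$ is a list of $|h|$ observations, and $hz$ is $h$ followed by $z$. Let $N_h\{t\}$ count the exact observations equal to $t$. Let $M_h(t)$ count the exact observations greater than $t$ and the censoring times at least $t$.

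The posterior $P_h$ is again NTR (Ferguson and Phadia 1979; Hjort 1990; James 2006). With $e=N_h\{t\}$ and $m=M_h(t)$, it is obtained as follows.

- At an atom $t$ of $F_0$, the law of $V_t$ is reweighted by $v^e(1-v)^m$.
- At any other $t$ with $e\ge1$, a fixed jump appears, with law proportional to $v^{e-1}(1-v)^m\kappa_t(dv)$. The jump is zero if $\kappa_t=\delta_0$.
- The measure (2) is multiplied by $(1-v)^m$.

Indeed, the observation $x^+$ reweights the prior by $S(x)$, and an exact observation at an atom reweights it by $S(x-)V_x$. By the Mecke formula, any other exact observation reweights it by $S(x-)$ and inserts an independent jump with law $\kappa_x$. Iteration gives the rules above, which we use to define $P_h$ for every $h$.

Let $F_h$, $S_h$ and $H_h$ be the predictive distribution, survival function and hazard measure. The rules have three consequences.

- **(P1)** The restriction of $H_h$ to a set depends on $h$ only through $N_h$ and $M_h$ on that set.
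- **(P2)** Raising $M_h$ or lowering $N_h$ does not increase $H_h$.
- **(P3)** $F_h$ is equivalent to $F_0$ plus point masses at those exact observations $x$, not already atoms of $F_0$, for which $\kappa_x\ne\delta_0$.

For (P2), note that a decreasing weight lowers the mean of a jump.

Define
$$Q_h(x)=\frac{S_{hx^+}(x)}{S_h(x)},\qquad R_h(x)=\frac{S_{hx}(x)}{S_h(x)}.$$
By (P1),
$$S_{hx^+}(t)=S_h(t)Q_h(t\wedge x),\qquad
S_{hx}(t)=\begin{cases}S_h(t)Q_h(t),&t<x,\\ S_h(t)R_h(x),&t\ge x.\end{cases} \tag{3}$$
By (P2), $Q_h$ is nondecreasing and $0<R_h\le Q_h$. Therefore, for $x\le x'$,
$$S_{hx}\le S_{hx^+}\le S_{hx'^+},\qquad\text{and}\qquad S_{hx}\le S_{hx'}\iff R_h(x)\le R_h(x'). \tag{4}$$

## 3. The discrete-stage two-armed bandit problem

### 3.1. Problem formulation

Given $F$, the responses $X_1,X_2,\dots$ of arm 1 are i.i.d. from $F$, which has an NTR prior. The censoring times $C_k$ are independent of the responses and of $F$, and are i.i.d. with a known law $G$ on $[0,\infty]$. We observe $Z_k=X_k$ if $X_k\le C_k$, and $Z_k=C_k^+$ otherwise. Exact observations lie almost surely in the interval
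$$I=\{x>0:G[x,\infty]>0\}.$$
Arm 2 is independent of arm 1. It has an arbitrary prior and its own censoring law.

A response $x$ at stage $k$ earns $a_ku(x)$, whether or not it is censored. The function $u$ is nonnegative, nondecreasing and integrable for both arms. PMM take $u(x)=x$. The sequence $\mathbf A=(a_1,a_2,\dots)$ is nonnegative, nonincreasing and summable. It has horizon at most $n\in\{2,3,\dots,\infty\}$ if $a_k=0$ for $k>n$. Put $s_k=\sum_{j\ge k}a_j$.

### 3.2. Expected payoff and advantage

Let $h$ and $g$ be the histories of the two arms, so that the current stage is $k=|h|+|g|+1$. Let $\mu_h$ and $\nu_g$ be their posterior mean payoffs. By (P1), $\mu_h$ is finite for every $h$. We discard the null set of $g$ with $\nu_g=\infty$.

Let $W^i(h,g)$ be the value of selecting arm $i$ and continuing optimally. The advantage of arm 1 is $\Delta=W^1-W^2$. Write $\Delta^+=\max(\Delta,0)$ and $\Delta^-=\min(\Delta,0)$. If $Z$ and $\tilde Z$ are the next observations of the two arms, then
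$$\Delta(h,g)=(a_k-a_{k+1})(\mu_h-\nu_g)+\mathbb E\Delta^+(hZ,g)+\mathbb E\Delta^-(h,g\tilde Z), \tag{5}$$
$$a_k\mu_h-s_k\nu_g\le\Delta(h,g)\le s_k\mu_h-a_k\nu_g. \tag{6}$$
Identity (5) goes back to Berry (1972). Both formulas are proved in the Appendix.

### 3.3. The break-even property

**Definition 3.1.** Arm 1 has the *break-even property at horizon $n$* if the following holds for every $u$, every arm 2 and every $\mathbf A$ of horizon at most $n$. For almost all $(h,g)$ with $|h|+|g|\le n-2$, there is $d\in[0,\infty]$ such that, for $F_h$-almost all $x\in I$,
$$\Delta(hx,g)<0\ \text{ if }x<d,\qquad \Delta(hx,g)\ge0\ \text{ if }x>d.$$

The number $d$ is the stay-with-a-winner/switch-on-a-loser point of PMM. Replacing the level $0$ by $\Delta(h,g)$ gives their stay-with-a-winner point $b$. Replacing $hx$ by $hx^+$ gives the corresponding points for censored responses. All of them exist when the advantage is monotone in $x$.

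**Proposition 3.2.** *The break-even property at horizon $n$ implies*

> $(\mathrm M_n)$ *For almost every $h$ with $|h|\le n-2$, the function $R_h$ is nondecreasing on a subset of $I$ of full $F_h$-measure.*

*Proof.* Take $u=\mathbb 1_{(t,\infty)}$, a known arm 2 with mean payoff $\lambda$, an empty $g$, and $a_k=\mathbb 1\{k\le|h|+2\}$. Then $\Delta(hx,g)=S_{hx}(t)-\lambda$. Discard the exceptional sets for all rational $t>0$ and $\lambda\in(0,1)$. For the remaining $x<x'$, the inequalities $S_{hx}(t)\ge\lambda>S_{hx'}(t)$ are impossible. Hence $S_{hx}(t)\le S_{hx'}(t)$. Take $t>x'$ and use (3). ∎

The converse combines (5) with a coupling. For exact responses, an induction of this kind appears in Yu (2011b, Proposition 1).

**Proposition 3.3.** *Let $D\subset I$ and $\mathcal C\subset[0,\infty]$ satisfy $F_0(I\setminus D)=0$ and $G(\mathcal C)=1$. Call a history admissible if its exact observations lie in $D$ and its censoring times in $\mathcal C$. Suppose that $R_h$ is nondecreasing on $D$ for every admissible $h$ with $|h|\le n-2$.*

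*Then arm 1 has the break-even property at horizon $n$. More precisely, for admissible $h$ and $|h|+|g|\le n-2$, the advantage $\Delta(hx,g)$ is nondecreasing in $x\in D$, and $\Delta(hx^+,g)$ is nondecreasing in $x\in[0,\infty)$.*

*Proof.* By (P3), almost every history is admissible. Truncating $\mathbf A$ after stage $m$ changes each $W^i(h,g)$ by at most $s_{m+1}(\mu_h+\nu_g)$. We may therefore assume $n<\infty$.

*Exact responses.* For $y\le y'$, write $y\preceq y'$, $y\preceq y'^+$ and $y^+\preceq y'^+$. Let $f,f'$ be admissible histories of the same length, at most $n-1$, with $f\preceq f'$ coordinatewise. We show by backward induction on the stage that
$$\Delta(f,g)\le\Delta(f',g). \tag{7}$$
After stage $n$ both sides vanish.

The posterior does not depend on the order of the data. Changing one coordinate at a time and applying (4) thus gives $S_f\le S_{f'}$. In particular $\mu_f\le\mu_{f'}$, which orders the first terms of (5). The third terms are ordered by induction.

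For the second terms, let $X\le X'$ be the quantile coupling of $F_f$ and $F_{f'}$, and censor both by the same $C$. In each of the cases $C<X$, $X\le C<X'$ and $X'\le C$, the resulting observations satisfy $Z\preceq Z'$. They are almost surely admissible. The induction hypothesis gives $\Delta^+(fZ,g)\le\Delta^+(f'Z',g)$, and (7) follows.

*Censored responses.* Fix $x<x'$, not necessarily in $\mathcal C$. Run the same induction on the pairs
$$f=hx^+z_1\cdots z_j,\qquad f'=hx'^+z_1'\cdots z_j',$$
where $z_i\preceq z_i'$ are admissible, and $z_i=z_i'$ unless the time of $z_i$ exceeds $x$.

By (P1), adding $x^+$ to a history multiplies its function $R$ by a constant on $(x,\infty)$. So (4) still applies when the $z_i$ are replaced by the $z_i'$ one at a time. Replacing $x^+$ by $x'^+$ last, we get $S_f\le S_{f'}$.

By (P1) again, $F_f$ and $F_{f'}$ agree on $(0,x]$. The quantile coupling therefore has $X=X'$ or $x<X\le X'$, and $(fZ,f'Z')$ is a pair of the same form. The induction goes through as before. ∎

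For the payoff $u(x)=x$, the relevant tail condition is
$$\int_0^\infty T(t)\,dt=\infty,\qquad\text{where } T(t)=S_{t^+}(t)=\frac{\mathbb E[S(t)^2]}{\mathbb E[S(t)]}. \tag{T}$$

**Proposition 3.4.** *Let $u(x)=x$, let $F_0$ have finite mean, and let $I=(0,\infty)$.*

*(i) If (T) holds, then $\Delta(hx,g)$ and $\Delta(hx^+,g)$ tend to $\infty$ with $x$ whenever $a_{|h|+|g|+2}>0$. If (T) fails and this weight is positive, both are negative for all $x$ against a suitable known arm.*

*(ii) Suppose that (T) holds, and that Definition 3.1 holds at horizon $n+1$ for this single $u$. Then, for every $t>0$, condition $(\mathrm M_n)$ holds for the arm with prior $P_{t^+}$ and censoring times $C_k\wedge t$.*

*Proof.* (i) By (3), both $\mu_{hx}$ and $\mu_{hx^+}$ lie between $\int_0^xS_hQ_h$ and $\int_0^\infty S_hQ_h$. Beyond the times in $h$, the function $S_hQ_h$ is a constant multiple of $T$, by (P1). Now apply (6).

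(ii) Argue as in Proposition 3.2, with known arms of rational mean. For almost every $h$ with $|h|\le n-2$ and $F_h$-almost every $y$, the map $x\mapsto\mu_{hyx}$ is nondecreasing on a set of full $F_{hy}$-measure. Choose such values $y_i\to\infty$ and intersect the corresponding sets. By (P3), the intersection has full $F_h$-measure.

Let $t'>t$ exceed all times in $h$. For $x\le t$ and $y>t'$, (P1) and (3) give
$$\mu_{hyx}=\int_0^{t'}S_{hyx}(s)\,ds+S_{ht'^+}(t')\,R_{ht^+}(x)\,\ell(y),$$
where
$$\ell(y)=\int_{t'}^\infty\frac{S_y(s)}{S_y(t')}\,ds\ \ge\ \int_{t'}^y\frac{T(s)}{T(t')}\,ds.$$
The first term of $\mu_{hyx}$ is at most $t'$, while $\ell(y_i)$ is finite and tends to infinity. Dividing by $\ell(y_i)$ shows that $R_{ht^+}$ is nondecreasing on a subset of $(0,t]$ of full measure.

Censoring the entries of $h$ at $t$ changes neither this function nor the null sets on $(0,t]$. Since $P_{t^+}$ is equivalent to the prior, the claim follows. ∎

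## 4. Bandit solution with beta-Stacy processes

### 4.1. Framework setting

Let arm 1 have prior $BS(\alpha,\beta)$. Its posterior is beta-Stacy with $\alpha_h=\alpha+N_h$ and $\beta_h=\beta+M_h$. Where $\beta$ is finite,
$$H_h(dt)=\frac{\alpha_h(dt)}{\beta_h(t)+\alpha_h\{t\}}.$$
Comparing the hazards at $x$ after the observations $x$ and $x^+$ gives
$$R_h(x)=\frac{Q_h(x)}{1+1/\beta_h(x)}, \tag{8}$$
which also holds when $\beta(x)=\infty$.

Our condition is the following, with the convention $\infty\cdot0=0$.

> $(\mathrm B_n)$ There is $D\subset I$ with $F_0(I\setminus D)=0$ such that, for all $x<x'$ in $D$ with $\beta(x')<\infty$,
> $$\beta(x)+(n-2)\,\mathbb 1\{G[x,x')>0\}\ \le\ \alpha(x,x']+\beta(x')\ <\ \infty.$$

The finiteness clauses are automatic when $\beta$ is finite and $\alpha$ is locally finite, as in PMM.

In this section
$$\mathcal C=\{c:G[c,y)>0\text{ for all }y>c\}\cup\{\infty\}.$$
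Its complement is covered by countably many $G$-null intervals, so $G(\mathcal C)=1$.

### 4.2. Monotonicity of the predictive distribution

**Proposition 4.1.** *Condition $(\mathrm B_n)$ implies the hypothesis of Proposition 3.3.*

*Proof.* Let $h$ be admissible with $|h|\le n-2$, and let $x<x'$ lie in $D$. If $\beta(x')=\infty$, then $R_h(x')=Q_h(x')\ge Q_h(x)\ge R_h(x)$.

Otherwise put $\tilde\beta(s)=\alpha_h(s,x']+\beta_h(x')$ for $s\in[x,x']$. For $s\in D\cap[x,x']$,
$$\tilde\beta(s)-\beta_h(s)=\alpha(s,x']+\beta(x')-\beta(s)-\#\{\text{censoring times of }h\text{ in }[s,x')\}. \tag{9}$$
The count is at most $n-2$, and it is zero unless $G[s,x')>0$. Hence $\beta_h\le\tilde\beta$ at $x$ and $\alpha_h$-almost everywhere on $(x,x']$.

The formula for $H_h$ gives
$$\frac{Q_h(x')}{Q_h(x)}=\exp\left\{\int_{(x,x']}\frac{d\alpha_c}{\beta_h(\beta_h+1)}\right\}\prod_{x<s\le x'}\left(1+\frac{\alpha_h\{s\}}{\beta_h(s)\,(\beta_h(s)+\alpha_h\{s\}+1)}\right).$$
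This expression does not increase when $\beta_h$ is replaced by $\tilde\beta$. After the replacement it is the ratio of the cases $j=1$ and $j=0$ of the product integral
$$\prod_{(x,x']}\left(1-\frac{\alpha_h(ds)}{\tilde\beta(s-)+j}\right)=\frac{\tilde\beta(x')+j}{\tilde\beta(x)+j},$$
which telescopes because $d\tilde\beta=-d\alpha_h$. Since $\tilde\beta(x')=\beta_h(x')$, (8) yields
$$R_h(x')\ \ge\ \frac{Q_h(x)}{1+1/\tilde\beta(x)}\ \ge\ R_h(x).\qquad∎$$

**Proposition 4.2.** *Condition $(\mathrm M_n)$ implies $(\mathrm B_n)$.*

*Proof. Step 1: the posterior precision is nondecreasing.* Suppose that $R_h$ is nondecreasing on a subset $D_h$ of $I$ of full measure. Averaging $S_{hx}(t)$ over $x\sim F_h$ returns $S_h(t)$. By (3), this says that
$$T_h(t):=S_h(t)Q_h(t)=1-\int_{(0,t]}R_h\,dF_h.$$
By (8), the precision $w_h=\beta_h/S_h$ satisfies $1/w_h=T_h/R_h-S_h$. Thus, for $x<x'$ in $D_h$,
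$$\frac1{w_h(x)}-\frac1{w_h(x')}\ \ge\ \frac{T_h(x)-T_h(x')}{R_h(x)}-F_h(x,x']\ \ge\ 0.$$
If $\beta(x')<\infty$, then $d\alpha_h=w_h\,dF_h$ is a finite measure on $(0,x']$, and
$$\alpha_h(x,x']+\beta_h(x')\ \ge\ w_h(x)\{F_h(x,x']+S_h(x')\}=\beta_h(x). \tag{10}$$

Take $h$ empty and call the resulting set $D_0$. Then $D_0\cap\{\beta<\infty\}$ is an initial segment of $D_0$, on which $\gamma(x)=\alpha(0,x]+\beta(x)$ is finite and nondecreasing. This proves $(\mathrm B_2)$.

*Step 2: the censoring term, for almost all pairs.* Let $k$ be an integer with $1\le k\le n-2$, and let $h=c_1^+\cdots c_k^+$. The law of such histories is equivalent to $G^k$ restricted to $[0,\infty)^k$. By (9) and (10), for almost every such $h$,
$$\gamma(x')-\gamma(x)\ge\#\{i:x\le c_i<x'\}$$
for $F_0\otimes F_0$-almost all $x<x'$ with $\beta(x')<\infty$. Fubini's theorem shows that, for almost all these pairs,
$$G[x,x')>0\ \Longrightarrow\ \gamma(x')-\gamma(x)\ge k. \tag{11}$$

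*Step 3: all pairs.* Remove from $D_0$ each point $x$ that is not an atom of $F_0$ and has one of the following properties:

- $G\{x\}>0$;
- $F_0[x,y)=0$ for some $y>x$;
- $F_0(y,x]=0$ for some $y<x$.

The removed set is $F_0$-null. Call the remainder $D$.

Let $x<x'$ lie in $D$, with $\beta(x')<\infty$ and $G[x,x')>0$. If $G(x,x')>0$, choose $c\in\mathcal C\cap(x,x')$. Otherwise $x$ is an atom of $G$, hence of $F_0$, and we take $c=x$. In both cases $[x,c]$ and $(c,x']$ have positive $F_0$-measure. So (11) holds for some $y\in D\cap[x,c]$ and $y'\in D\cap(c,x']$, and $G[y,y')>0$ because $c\in\mathcal C$. Therefore
$$\gamma(x')-\gamma(x)\ge\gamma(y')-\gamma(y)\ge k.$$
The set $D$ does not depend on $k$, so this also covers $n=\infty$. ∎

### 4.3. Existence of break-even points

**Theorem 4.3.** *Let arm 1 have prior $BS(\alpha,\beta)$ and any censoring law $G$, and let $2\le n\le\infty$. The break-even property holds at horizon $n$ if and only if $(\mathrm B_n)$ holds.*

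*In that case, fix any $u$, any arm 2 and any $\mathbf A$ of horizon at most $n$. For admissible $h$ and $|h|+|g|\le n-2$, the advantage $\Delta(hx,g)$ is nondecreasing in $x\in D$, and $\Delta(hx^+,g)$ is nondecreasing in $x\ge0$. Hence both points $b$ and $d$ exist in $[0,\infty]$, for exact and for censored responses.*

*Proof.* Propositions 3.2 and 4.2 give necessity. Propositions 4.1 and 3.3 give the rest. ∎

**Theorem 4.4.** *Let arm 1 have prior $BS(\alpha,\beta)$ with finite mean, and let $u(x)=x$ and $I=(0,\infty)$.*

*(i) Assume $(\mathrm B_n)$, and consider stages of positive weight. The break-even points are finite against every arm 2 if and only if (T) holds.*

*(ii) Assume (T). If Definition 3.1 holds at horizon $n+1$ for this single payoff, then $(\mathrm B_n)$ holds.*

*In particular, finite break-even points exist at all stages and horizons, against every arm 2, if and only if $(\mathrm B_\infty)$ and (T) hold.*

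*Proof.* Part (i) follows from Theorem 4.3 and Proposition 3.4(i).

For (ii), apply Propositions 3.4(ii) and 4.2. For each integer $t$, they give $(\mathrm B_n)$ for the parameters $(\alpha,\beta+1)$ on $(0,t]$. The added constant cancels from the inequality. Discarding the exceptional sets for all $t$ gives $(\mathrm B_n)$.

For the last assertion, finiteness forces (T) by Proposition 3.4(i), and then (i) and (ii) apply. ∎

**Remark 4.5.** By Step 1 above, $(\mathrm B_2)$ says that the precision is nondecreasing on $I$, up to a null set. For finite $\beta$, $(\mathrm B_\infty)$ adds that censoring cannot occur between two observable values. Missing responses and a fixed end of follow-up are allowed at every horizon.

For smooth parameters, $(\mathrm B_2)$ reads $-\beta'\le\alpha'$. Proposition 5.1 of PMM prints the reverse inequality, although their Remark 5.2 suggests that this one was intended.

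**Remark 4.6.** For a beta-Stacy prior,
$$T(t)=\prod_{(0,t]}\left(1-\frac{\alpha(ds)}{\beta(s)+\alpha\{s\}+1}\right).$$
The tail conditions in Propositions 4.3 and 5.4 of PMM say that $T(\infty)>0$. This is strictly stronger than (T); see Section 6.2.

## 5. Bandit solution with neutral to the right processes

### 5.1. Discrete processes

Let $F_0$ be concentrated on the positive integers and charge each of them. Let $G$ be carried by $\{0,1,\dots,\infty\}$. If $V$ has the law of $V_j$ reweighted by $v^e(1-v)^m$, put
$$c_j(e,m)=\frac{\mathbb E[V(1-V)]}{\operatorname{Var}V}\in(0,\infty],\qquad \beta_j(e,m)=(1-\mathbb EV)\,c_j(e,m).$$
For a beta-Stacy prior these equal $\alpha\{j\}+\beta(j)+e+m$ and $\beta(j)+m$.

**Theorem 5.1.** *A discrete NTR arm has the break-even property at horizon $n$ if and only if*
$$\beta_j(e,m)\le c_{j+1}(e',m') \tag{12}$$
*for all $j\ge1$ with $j+1\in I$ and all nonnegative integers such that $e+m\le n-2$ and one of the following holds:*

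- *$e'+m'=m$;*
- *$e'+m'<m$ and $G\{j\}>0$.*

*In that case the monotonicity conclusions of Theorem 4.3 hold.*

*Proof.* Let $V$ have the posterior law of $V_j$ given $h$, and put $U=1-V$. Then
$$\frac{Q_h(j)}{Q_h(j-1)}=\frac{\mathbb E[U^2]}{(\mathbb EU)^2},\qquad \frac{R_h(j)}{Q_h(j-1)}=\frac{\mathbb E[UV]}{\mathbb EU\,\mathbb EV}.$$
Both $\mathbb EU\,\mathbb EV-\mathbb E[UV]$ and $\mathbb E[U^2]\,\mathbb EV-\mathbb EU\,\mathbb E[UV]$ equal $\operatorname{Var}V$. Hence $Q_h(j-1)/R_h(j)=1+1/c_j$ and $Q_h(j)/R_h(j)=1+1/\beta_j$. If $(e,m)$ and $(e',m')$ are the counts of $h$ at $j$ and $j+1$, it follows that
$$\frac{R_h(j+1)}{R_h(j)}=\frac{1+1/\beta_j(e,m)}{1+1/c_{j+1}(e',m')}.$$

The number of observations censored at $j$ is $m-e'-m'$. The listed counts are therefore exactly those produced by histories of positive probability and length at most $n-2$. Apply Propositions 3.2 and 3.3, with $D$ the integers in $I$ and $\mathcal C$ the atoms of $G$. ∎

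Condition (12) involves only the first $n$ moments of each $V_j$. If $n$ is finite and a beta-Stacy prior satisfies it strictly, each beta law can be replaced by any law whose first $n$ moments are close enough. The discrete theory thus extends well beyond the beta-Stacy family.

### 5.2. Continuous processes

Let $F_0$ be atomless. Define $\beta(t)\in(0,\infty]$ and $\alpha$ by
$$\int v\,\kappa_t(dv)=\frac1{1+\beta(t)},\qquad \alpha(dt)=\beta(t)H(dt).$$

**Theorem 5.2.** *A continuous NTR arm has the break-even property at horizon $n$ if and only if both of the following hold.*

*(i) For $F_0$-almost every $t\in I$, the laws $\kappa_t$ and $\mathrm{Beta}(1,\beta(t))$ have the same moments of every order less than $n$.*

*(ii) The parameters $(\alpha,\beta)$ satisfy $(\mathrm B_n)$.*

*These conditions are also equivalent to $(\mathrm M_n)$, and they imply the monotonicity conclusions of Theorem 4.3. For $n=\infty$, (i) says that the prior is beta-Stacy on $I$.*

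The proof shows that monotonicity forces predictions to be continuous at ties. That such continuity leads to the beta family is, in the homogeneous case, the idea of Dempsey and McCullagh (2014).

*Proof.* We first show that $(\mathrm M_n)$ implies (i). Put
$$\phi_m(t)=\int(1-v)^m\kappa_t(dv),\qquad r_m=\phi_{m+1}/\phi_m.$$
Fix an integer $m$ with $0\le m\le n-3$, and a rational $t$ with $G(t,\infty]>0$. Let $h$ consist of an exact observation $y<t$ with $\kappa_y\ne\delta_0$, and of $m$ observations with times greater than $t$. For $x<t$, the posterior rules give
$$S_{hx}(t)=K(x)\times\begin{cases}r_{m+1}(x)\,r_m(y),&x<y,\\ q(y),&x=y,\\ r_{m+1}(y)\,r_m(x),&x>y,\end{cases} \tag{13}$$
where
$$q=\frac{\phi_{m+1}-\phi_{m+2}}{\phi_m-\phi_{m+1}}=\frac{r_m(1-r_{m+1})}{1-r_m}.$$
The factor $K(x)$ comes from the atomless part of the hazard, and is positive and continuous in $x$.

By $(\mathrm M_n)$ and Fubini's theorem, for almost every such $y$ we can choose $h$ so that (13) is nondecreasing on a subset of $(0,t)$ of full $F_h$-measure. This subset contains $y$, which is an atom of $F_h$.

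By Lusin's theorem, almost every $y$ lies in a compact set on which $r_m$ and $r_{m+1}$ are continuous. Since $F_0$ is atomless, that set has positive measure in every one-sided neighbourhood of almost every one of its points. We may thus let $x\uparrow y$ and $x\downarrow y$ within both sets. The two limits in (13) coincide, and the value at $y$ lies between them. Hence $q(y)=r_m(y)r_{m+1}(y)$, which rearranges to
$$\frac1{1-r_{m+1}(y)}=\frac1{1-r_m(y)}+1.$$

As $1/(1-r_0)=\beta+1$, we get $r_m=(\beta+m)/(\beta+m+1)$ for $m\le n-2$. Thus $\phi_m=\beta/(\beta+m)$ for $m\le n-1$, as for $\mathrm{Beta}(1,\beta)$. Where $\kappa_y=\delta_0$ there is nothing to prove. Letting $t$ increase to $\sup I$ gives (i).

Now assume (i), and discard its exceptional set. After at most $n-1$ observations, the predictive hazard involves only moments of $\kappa_t$ of order less than $n$. On $I$ it therefore equals the predictive hazard of $BS(\alpha,\beta)$. For $|h|\le n-2$, the two priors give the same law to $h$ and the same function $R_h$ on $I$. So $(\mathrm M_n)$ implies (ii) by Proposition 4.2, and (ii) implies the hypothesis of Proposition 3.3 by Proposition 4.1. Proposition 3.2 completes the equivalences. ∎

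**Corollary 5.3.** *Let $F_0$ be atomless with finite mean, and let $u(x)=x$ and $I=(0,\infty)$. An NTR arm has finite break-even points at all stages and horizons, against every arm 2, if and only if it is beta-Stacy and satisfies $(\mathrm B_\infty)$ and (T).*

*Proof.* By Theorem 4.4, it suffices to show that such an arm is beta-Stacy. Proposition 3.4(i) gives (T). Apply Proposition 3.4(ii) and Theorem 5.2 to $P_{t^+}$ for all integers $t$ and $n$. For almost every $s$, the measure $(1-v)\kappa_s(dv)$ is proportional to $\delta_0$ or to some $\mathrm{Beta}(1,\beta^*)$. In the first case $\kappa_s=\delta_0$. In the second, finiteness of $\kappa_s$ forces $\beta^*>1$, and $\kappa_s=\mathrm{Beta}(1,\beta^*-1)$. ∎

**Remark 5.4.** Let $-\log S$ be a gamma process with rate $\theta$. Then $1/\phi_m$ is proportional to
$$\frac1{\log\{1+1/(\theta+m)\}}=\int_0^1(\theta+m)^{1-p}(\theta+m+1)^p\,dp,$$
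which is strictly concave in $m$. Condition (i) with $n=3$ requires it to be affine on $\{0,1,2\}$. This prior therefore lacks the break-even property at horizon 3, even without censoring.

### 5.3. Censored responses under arbitrary priors

We now impose no condition on the NTR prior or on $G$. Fix $\lambda$, and define
$$J(h;\mathbf A)=\sup_{\sigma\ge1}\mathbb E_{P_h}\sum_{k\le\sigma}a_k\{u(X_k)-\lambda\},$$
where $\sigma$ ranges over stopping times of the future observations of arm 1. With $\mathbf A^1=(a_2,a_3,\dots)$,
$$J(h;\mathbf A)=a_1(\mu_h-\lambda)+\mathbb EJ^+(hZ;\mathbf A^1). \tag{14}$$

**Theorem 5.5.** *For every history $h$, the function $J(hx^+;\mathbf A)$ is nondecreasing in $x\ge0$, and $J(hx;\mathbf A)\le J(hx^+;\mathbf A)$ for $x>0$.*

*Proof.* By truncation we may use induction on the horizon, starting from the zero sequence. Call $(f,f')$ a *step* if, up to the order of the data, it has the form $(hx,hx^+)$, or $(hx^+,hx'^+)$ with $x\le x'$. Appending the same observation to both members of a step gives a step. We must show that $J(f;\mathbf A)\le J(f';\mathbf A)$ for every step.

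By (P2), $H_f\ge H_{f'}$. Thus $\mu_f\le\mu_{f'}$, and $S_f/S_{f'}$ is the survival function of a variable $\xi\in(0,\infty]$. Take $\xi$, $X'\sim F_{f'}$ and $C\sim G$ independent. Then $X=X'\wedge\xi$ has law $F_f$. Let $Z$ and $Z'$ be the results of censoring $X$ and $X'$ by $C$.

Outside the event $B=\{\xi<X',\ \xi\le C\}$ we have $Z=Z'$. There the induction hypothesis orders the continuation terms of (14).

On $B$, condition on $\xi=y$ and $C=c\ge y$. Then $Z$ is the exact observation $y$, and $X'$ is conditioned only on $X'>y$. This event is determined by $Z'$, because $c\ge y$. By the tower property, the conditional average of $P_{f'Z'}$ is $P_{f'y^+}$. The function $J^+$ is a supremum of linear functionals of the prior, one for each stopping rule. Consequently
$$\mathbb E\big[J^+(f'Z';\mathbf A^1)\mid B,\xi=y,C=c\big]\ \ge\ J^+(f'y^+;\mathbf A^1)\ \ge\ J^+(f'y;\mathbf A^1)\ \ge\ J^+(fy;\mathbf A^1).$$
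The last two inequalities are the induction hypothesis. Integrate and use (14). ∎

Recall that $\mathbf A$ is *regular* if $s_{k+1}^2\ge s_ks_{k+2}$ for all $k$. Uniform weights over a finite horizon are regular.

**Corollary 5.6.** *Suppose that either*

*(a) discounting is geometric and there are finitely many independent arms, or*

*(b) arm 2 is known and $\mathbf A$ is regular with finite horizon.*

*There is an optimal strategy with the following property. For every selection of arm 1, there is $d\in[0,\infty]$ such that arm 1 is selected at the next stage if its response is censored above $d$, and is not selected if the recorded time, exact or censored, is below $d$. In case (a), a censored response never lowers the Gittins index.*

*Proof.* In case (a), it is optimal to select an arm of largest Gittins index, with ties resolved in favour of arm 1 (Gittins 1979; El Karoui and Karatzas 1993). The index of arm 1 is $\sup\{\lambda:J(h;\mathbf A)\ge0\}$, so it inherits the inequalities of Theorem 5.5. This gives $d$. Since $P_{h0^+}=P_h$, it also gives the last assertion.

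In case (b), let $\lambda$ be the mean payoff of arm 2. Arm 1 is optimal exactly when $J\ge0$ for the remaining weights; see the Appendix. Theorem 5.5 again applies. ∎

## 6. Applications

### 6.1. A Dirichlet bandit with no break-even point

Let arm 1 be Dirichlet with parameter $\alpha=\delta_1+\delta_2+\pi$, where $\pi\{j\}=2^{98-j}$ for $j\ge99$. The law $\pi$ has mean 100. Take $G=(\delta_1+\delta_\infty)/2$, $u(x)=x$ and $\mathbf A=(1,1,1)$. Let arm 2 have known mean $\lambda=28.2$.

After a first exact response $x$, (5) gives
$$\Delta(x)=\mathbb E(\mu_{xZ}-\lambda)^+-(\lambda-\mu_x)^+.$$
For $x\le2$, only two kinds of second response lift the posterior mean above $\lambda$. One is an exact value from $\pi$, which has probability $1/8$ and always does so. The other is the censored value $1^+$, which may or may not.

| $x$ | $\mu_x$ | average mean after a value from $\pi$ | $\mathbb P(Z=1^+)$ | mean after $1^+$ | $\Delta(x)$ |
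|---|---|---|---|---|---|
| 0 | 25.75 | 40.6 | 1/4 | 30.8 | −0.25 |
| 1 | 26 | 40.8 | 1/4 | 31 | 0.075 |
| 2 | 26.25 | 41 | 3/8 | 419/15 | −0.35 |

For $x\ge99$ we have $\Delta(x)\ge\mu_x-\lambda>0$. Arm 1, with prior mean $103/3>\lambda$, is optimal at the first stage. The optimal strategy then **keeps it after a survival time of 1, drops it after 2, and keeps it after 99**.

The prior satisfies (1) and $T(\infty)>0$. The formal row $x=0$ verifies the boundary condition (15) of PMM. The signs persist if arm 2 is Dirichlet with mean $\lambda$ and large precision, since each $W^i$ changes by at most three times the expected distance of its random mean from $\lambda$. Theorem 4.6 of PMM therefore fails when future responses can be censored.

### 6.2. Simple homogeneous processes

Let $\beta$ be constant and $\alpha\{j\}=a$ for all $j\ge1$. Suppose that censoring can occur at every integer. By Theorem 4.3, the break-even property holds at horizon $n$ exactly when $a\ge n-2$.

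Next let $\beta$ be constant and $\alpha(0,t]=a\log(1+t)$ with $a>\beta$, so that the mean is finite. Suppose that responses are exact or missing. Then $(\mathrm B_\infty)$ holds and $T(t)=(1+t)^{-a/(\beta+1)}$. The tail condition of PMM fails for every $a$. By Theorem 4.4, the break-even points are finite against every second arm exactly when $a\le\beta+1$.

## 7. Conclusions and further directions

Each censored response lowers $\alpha+\beta$ by one across its censoring time. A beta-Stacy arm has break-even points precisely when its prior can absorb all such decreases that may occur within the horizon. Among continuous NTR priors, no other family has them at all horizons.

Our necessary conditions concern all stages and all second arms. A particular bandit may have a threshold strategy without satisfying them. For general NTR priors with both discrete and continuous parts, Propositions 3.2 and 3.3 apply, but we have not reduced them to an explicit condition. Corollary 5.6 makes no claim for two unknown arms under non-geometric discounting.

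## Appendix

*Proof of (5) and (6).* The value $W=\max(W^1,W^2)$ equals both $W^2+\Delta^+$ and $W^1-\Delta^-$. By independence of the arms,
$$W^1(h,g)=a_k\mu_h+a_{k+1}\nu_g+\mathbb EW(hZ,g\tilde Z)+\mathbb E\Delta^+(hZ,g),$$
$$W^2(h,g)=a_k\nu_g+a_{k+1}\mu_h+\mathbb EW(hZ,g\tilde Z)-\mathbb E\Delta^-(h,g\tilde Z).$$
Subtraction gives (5).

Always selecting arm 1 shows that $W^1\ge s_k\mu_h$. Crediting the payoffs of both arms at all later stages shows that $W^2\le a_k\nu_g+s_{k+1}(\mu_h+\nu_g)$. This gives the lower bound in (6), and the upper bound is symmetric.

*Regular discounting against a known arm.* The reduction to optimal stopping is due to Berry and Fristedt (1979). We check that censoring does not affect it.

Let $\sigma$ attain $J(h;\mathbf A^1)$ by stopping at the first negative continuation value. At such a time the posterior mean is below $\lambda$. Posterior means form a martingale, so
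$$b_k=\mathbb E[(u(X_k)-\lambda)\mathbb 1\{\sigma\ge k\}]$$
is nondecreasing in $k$. Regularity gives $s_{k+1}\le(s_2/s_1)s_k$. Summing by parts,
$$J(h;\mathbf A^1)=s_2b_1+\sum_{k\ge2}s_{k+1}(b_k-b_{k-1})\le\frac{s_2}{s_1}\sum_ka_kb_k\le\frac{s_2}{s_1}J(h;\mathbf A).$$
Induction on the horizon now gives $W=\lambda s_1+J^+(h;\mathbf A)$ and $\Delta=J(h;\mathbf A)-J^+(h;\mathbf A^1)$. Hence $\Delta\ge0$ if and only if $J(h;\mathbf A)\ge0$.
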